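# A Short Proof that Approximate Equivalence Constraints Determine a Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a partition from a binary function which tells, with some errors, whether two points share a class. Bar-Hillel and Weinshall proved that if the function errs on a fraction $\varepsilon<K^2/6$ of the pairs, where $K$ is the frequency of the smallest class, then a simple procedure recovers the partition with error below $6\varepsilon/K$. We prove this theorem, with the same constants, by averaging two triangle inequalities and applying Markov's inequality. The procedure consists of two threshold tests, and a nearest neighbor rule lowers its error to $3\varepsilon/(2K)$. We also give short proofs of the accompanying results, which compare the errors and the dimensions of the pairwise and multiclass problems.

## 1 Introduction

A classifier with $M$ labels determines a binary function on pairs of points, which indicates whether the two labels agree. This function can be learned from equivalence constraints by any binary learning method. The learned function, however, need not be transitive or even symmetric, and so one has to explain how a partition is obtained from it.

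Bar-Hillel and Weinshall [2] answered this question in their Theorem 6, which completes their reduction of multiclass learning to binary learning and which we regard as their main theorem. Let $\varepsilon$ be the pairwise error on a finite data set, and let $K$ be the frequency of the smallest class. The theorem provides a procedure whose output $g$ satisfies, after a permutation $J$ of its labels,

$$0<\varepsilon<\frac{K^2}{6}\quad\Longrightarrow\quad e(c,J\circ g)<\frac{6\varepsilon}{K},$$

where $c$ is the target. Their proof represents each point by its *fiber*, the set of points declared equivalent to it, and shows that most fibers are well separated by class. The difficulty lies in the remaining fibers, which may sit between the classes. They are handled by repeatedly removing the most populated ball. Further arguments show that each ball meets the good part of at most one class, that the balls dominate these parts in order of size, that the loop stops after exactly $M$ rounds, and that few points are left over.

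Pasteris, Vitale, Gentile and Herbster [10] analyze a similar greedy procedure in the Jaccard metric, through a longer chain of lemmas. Their bound has the constant 12 in place of 6. On the other hand, it needs neither a condition on $\varepsilon$ nor knowledge of $K$, and it adapts to unequal class sizes. One may also combine the separation lemma of [2] with the method of Balcan, Blum and Gupta [1], which filters a threshold graph by common neighbors and takes the largest connected components. One must then exclude paths through bad points and identify the right components.

In this paper we avoid such arguments by discarding the intermediate fibers before clustering. The mean distance from a fiber to its $KN$ nearest fibers, where $N$ is the number of points, reveals whether it is close to a true class. Among the fibers which pass this test, being at distance less than $K$ is already an equivalence relation, and its classes are the clusters we want.

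The statistic is not new. It is the first-moment version of the *distance to a measure* of Chazal, Cohen-Steiner and Mérigot [5], and thresholding it is a familiar way to remove outliers. Our two averaging steps are instances of its stability, and they correspond to the two sampling conditions of Buchet, Dey, Wang and Wang [4]. Our contribution is to apply it to the fibers of [2], where it gives the whole theorem in a few lines.

That proof is in Section 3, which needs only the notation of Section 2.1. The rest of Section 2 treats the other theorems proved in [2]. For a hypothesis $h$ which is itself a partition, Section 2.2 gives

$$\frac{\varepsilon}{2}\le \min_J e(c,J\circ h)\le \min\Big\{\sqrt{M\varepsilon},\ \frac{\varepsilon}{K}\Big\}.$$

Local comparisons between these two errors were also obtained by Meilă [8], using concavity. Section 2.3 gives the following relation between the Natarajan dimension $S_N$ of a family and the VC dimension $S_{VC}$ of its pairwise version:

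$$S_N-(M-1)\le S_{VC}\le 4.55\,S_N\log_2(M+1).$$

For $M=2$, the same lower bound and a better upper bound appear in [7]. None of our proofs relies on a result from the cited papers.

## 2 From partitions to functions on pairs

We first fix the notation. We then compare the multiclass and pairwise problems with respect to error and to dimension.

### 2.1 The product space framework

We use the following notation:

- $X$ is the input space, and $D$ is a probability distribution on it.
- $c,h:X\to\{0,\dots,M-1\}$ are the target and a hypothesis, and $e(c,h)=D(c\ne h)$.
- $\bar h(x,y)=1_{h(x)=h(y)}$, and $e(\bar c,\bar h)=(D\times D)(\bar c\neq\bar h)$.
- $\mathcal H$ is a nonempty family of hypotheses, and $\bar{\mathcal H}=\{\bar h:h\in\mathcal H\}$.

Permuting the labels of $h$ does not change $\bar h$. The strict bounds in Theorems 2 and 6 of [2] tacitly assume $\varepsilon>0$. For $\varepsilon=0$ we obtain error zero.

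### 2.2 The connection between the errors

The next statement implies Theorems 1–3 of [2]. It replaces their $\sqrt{2M\varepsilon}$ by $\sqrt{M\varepsilon}$ and removes their condition $\varepsilon<K^2/2$.

**Theorem 1.** *Let $\varepsilon=e(\bar c,\bar h)$ and $K=\min_i D(c^{-1}(i))$. Then $\varepsilon\le 2e(c,h)$, and some permutation $J$ satisfies $e(c,J\circ h)\le\sqrt{M\varepsilon}$. If $K,\varepsilon>0$, it also satisfies $e(c,J\circ h)<\varepsilon/K$.*

*Proof.* The first claim is a union bound, since $\bar h$ can err on a pair only if $h$ errs on one of its points.

For the others, ignore classes of measure zero. Let $C_x$ and $H_x$ be the classes of $x$ under $c$ and $h$, and put

$$r(x)=D(C_x\triangle H_x),\qquad \rho(x)=\frac{r(x)}{D(C_x\cup H_x)}.$$

Then $\mathbb E r=\varepsilon$. We match classes by Broder's min-hash idea [3]. Draw an infinite independent sequence from $D$, and match a class $C$ of $c$ with a class $H$ of $h$ if the first point in $C\cup H$ lies in $C\cap H$. A class has at most one partner, because the partner must contain the first point drawn from that class. The matching therefore extends to a permutation $J$.

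A point $x$ is labeled correctly whenever $C_x$ and $H_x$ are matched, and this fails with probability $\rho(x)$. Hence some $J$ has error at most $\mathbb E\rho$. Since $\rho^2\le\rho\le r/D(C_x)$, the Cauchy–Schwarz inequality gives

$$\mathbb E\rho\le\sqrt{\mathbb E r\cdot\mathbb E[1/D(C_x)]}\le\sqrt{M\varepsilon}.$$

If $K>0$, then $\rho\le r/K$ gives $\mathbb E\rho\le\varepsilon/K$. Equality requires that almost every $x$ has $r(x)=0$ or $D(C_x\cup H_x)=K$, and in both cases $D(H_x\setminus C_x)=0$. Then $h$ refines $c$ up to null sets. As $h$ has at most $M$ classes, the two partitions coincide and $\varepsilon=0$. □

### 2.3 The connection between the dimensions

A set $S$ is *Natarajan-shattered* by $\mathcal H$ if there are labels $a(x)<b(x)$, for $x\in S$, such that every choice between them is realized by a member of $\mathcal H$. The Natarajan dimension $S_N(\mathcal H)$ is the supremum of the sizes of such finite sets [9].

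**Theorem 2.** *For $M\ge2$,*

$$S_N(\mathcal H)-(M-1)\le S_{VC}(\bar{\mathcal H})\le 4.55\,S_N(\mathcal H)\log_2(M+1).$$

*Proof.* Let $S$ be shattered with labels $a<b$. For each of the at most $M-1$ values of $a$, choose one point of $S$ with that value as an anchor. Pair every other point with the anchor having the same value of $a$. Give the anchors their $a$-labels. Choosing $a$ or $b$ at the other points now makes each pair equivalent or inequivalent at will. This proves the lower bound.

For the upper bound we use the usual induction for Sauer's lemma, as in [6, 9]. Put $B=(M+1)^3\ge 8\binom M2$. We claim that a set $W\subseteq\{0,\dots,M-1\}^n$ of Natarajan dimension at most $s$ has at most $B^s(9/8)^n$ elements. This is clear for $n=0$.

For $n>0$, let $W'$ be obtained by deleting the last coordinate. For labels $a<b$, let $W_{ab}\subseteq W'$ consist of the words which extend in $W$ by both $a$ and $b$. Each $W_{ab}$ has dimension at most $s-1$, and is empty if $s=0$. A word with $t$ extensions lies in $\binom t2\ge t-1$ of these sets, so

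$$|W|\le|W'|+\sum_{a<b}|W_{ab}|\le\Big(B^s+\frac B8B^{s-1}\Big)\Big(\frac98\Big)^{n-1}=B^s\Big(\frac98\Big)^n.$$

If $\bar{\mathcal H}$ shatters $v$ pairs, then $\mathcal H$ has at least $2^v$ restrictions to their at most $2v$ points. With $s=S_N(\mathcal H)$ this gives $(128/81)^v\le(M+1)^{3s}$. The bound follows from $\log_2(128/81)>0.66$. □

This implies inequality (2) and Theorem 5 of [2]. When $a$ and $b$ are constant only one anchor is used, which gives Theorem 4 of [2].

## 3 From approximate functions on pairs to classifiers

We now allow an arbitrary function $f:X\times X\to\{0,1\}$ in place of $\bar h$. Section 3.1 proves the main theorem, and Section 3.2 improves its constant.

### 3.1 Partitioning a data set

Let $Y$ be a data set of $N$ points, with any repetitions counted as separate points. Suppose that $c$ divides $Y$ into $M$ nonempty classes, the smallest of which has $k=KN$ points. Errors are measured under the uniform distribution on $Y$, and

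$$\varepsilon=\frac1{N^2}\,\big|\{(x,y)\in Y\times Y: f(x,y)\ne\bar c(x,y)\}\big|.$$

**Theorem 3** (Theorem 6 of [2]). *Suppose that $\varepsilon<K^2/6$. Given only $f$ on $Y\times Y$ and $K$, the procedure below finds a partition $g$ of $Y$ into exactly $M$ clusters. For some permutation $J$, the error $e(c,J\circ g)$ is less than $6\varepsilon/K$ if $\varepsilon>0$, and is zero if $\varepsilon=0$.*

As in [2], define the fiber of $x$ and the distance between subsets of $Y$ by

$$F_x=\{y\in Y:f(x,y)=1\},\qquad d(A,B)=\frac{|A\triangle B|}{N}.$$

The procedure is deterministic and takes $O(N^3)$ steps:

- Keep $x$ if the $k$ smallest of the $N$ numbers $d(F_x,F_y)$, $y\in Y$, have mean less than $K/3$.
- Put two kept points $x,x'$ in the same cluster if and only if $d(F_x,F_{x'})<K$. Add the remaining points to these clusters arbitrarily.

*Proof.* Let $C_x\subseteq Y$ be the class of $x$, and let $r(x)=d(F_x,C_x)$. Since $\sum_x r(x)=\varepsilon N$,

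$$\text{the mean of $r$ over any $k$ points is at most }\varepsilon/K<K/6. \tag{1}$$

Suppose that $x$ is kept. Average the inequality

$$d(F_x,C_y)\le d(F_x,F_y)+r(y)$$

over the $k$ points $y$ used in the test. By (1), $F_x$ is at distance less than $K/3+K/6=K/2$ from some class, which we call the *type* of $x$. Distinct classes are at distance at least $2K$. Hence the type is unique, and the fibers of two kept points are at distance less than $K$ if their types agree, and more than $K$ otherwise. So the procedure groups the kept points exactly by type.

Suppose next that $r(x)\le K/6$. Average the inequality

$$d(F_x,F_y)\le r(x)+r(y)$$

over any $k$ points $y\in C_x$. By (1) the mean is less than $K/3$. Thus $x$ is kept, and its type is $C_x$.

By (1) once more, every class contains a point with $r\le K/6$. The types therefore give a bijection $J$ from clusters to classes, under which only points with $r>K/6$ can be mislabeled. There are no such points if $\varepsilon=0$. Otherwise their frequency is less than $6\varepsilon/K$, by Markov's inequality. □

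### 3.2 Classifying by the nearest kept fiber

The fiber $F_z\subseteq Y$ is defined for every $z\in X$. Let $\hat g(z)$ be the cluster of a kept point whose fiber is nearest to $F_z$.

**Corollary 1.** *Assume the conditions of Theorem 3. For a distribution $Q$ on $X$, let $\varepsilon_Q$ be the probability that $f(z,y)\ne\bar c(z,y)$, where $z\sim Q$ and $y$ is independent and uniform in $Y$. Then*

$$Q(J\circ\hat g\ne c)\le\frac{3\varepsilon_Q}{2K}.$$

*In particular, the error of $J\circ\hat g$ on $Y$ is at most $3\varepsilon/(2K)$.*

*Proof.* Put $C_z=\{y\in Y:c(y)=c(z)\}$ and $r(z)=d(F_z,C_z)$, so that $\mathbb E_Q r=\varepsilon_Q$. Suppose that $r(z)\le 2K/3$. The class $C_z$ contains a kept point of type $C_z$ with $r\le K/6$, and the fiber of this point is within $5K/6$ of $F_z$. A kept fiber of any other type is at distance more than $2K-2K/3-K/2=5K/6$ from $F_z$. So $z$ is labeled correctly, and Markov's inequality gives the bound. □

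## 4 Concluding remarks

The proof of the main theorem uses the condition $\varepsilon<K^2/6$ only through (1), which says that no set as large as a class can have a large mean error. This one fact shows that kept fibers are close to classes, that accurate fibers are kept, and that every class is represented. There are no rounds, stopping rule or connected components to analyze.

Together with Section 2, this covers all six theorems proved in [2]. We do not address the sample size bound announced there without proof as Theorem 7; Corollary 1 concerns a fixed sample.
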